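# Batch Mode Active Learning and Online Learnability: A Classification of the Price of Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that submits $k$ queries at once may need more labels than one that asks them one by one. Chen and Krause (2013) called this overhead the *price of parallelism*, bounded it for independent outcomes, and asked when it is bounded in general.

We answer this question for every binary hypothesis class, with the pool and the prior left arbitrary. Without noise, the price is bounded if and only if the class has finite Littlestone dimension. It is then polynomially related to that dimension, and otherwise it equals $(1+o(1))k/\log_2 k$. With random label noise and repeatable queries, exactly three growth rates occur: $1$, $\log^* k$ and $k/\log k$. The upper bounds come from batch policies that reproduce the output distribution of any sequential policy exactly. For general persistent noise, we characterize the classes for which polylogarithmically many batches suffice.

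## 1. Introduction

An active learner saves labels by letting each answer guide its next question. When the answers come from a crowd of workers or a plate of assays, however, questions must be submitted $k$ at a time. Queries in one batch cannot benefit from each other, so some labels are wasted.

Chen & Krause (2013) bounded this overhead, uniformly in $k$, for submodular problems with independent outcomes. Labels generated by an unknown hypothesis are dependent, so their bound does not cover active learning. They closed by asking which problems have a bounded price of parallelism.

Later work shows that few rounds suffice in broad settings (Section 5). The general guarantees grow with the pool size or the number of hypotheses, and the lower bounds concern specially built instances. They do not tell us whether a given hypothesis class can be learned in batches at bounded overhead.

In this paper, we show that the deciding property is *online learnability*: the existence of a predictor that makes boundedly many mistakes on every sequence labeled by the class. The price depends on the batch size $k$ as follows.

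| Hypothesis class | No noise | Noisy, repeatable queries |
|---|---|---|
| Finite | bounded | bounded |
| Infinite, finite Littlestone dimension | bounded | $\Theta(\log^* k)$ |
| Infinite Littlestone dimension | $(1+o(1))\,k/\log_2 k$ | $\Theta(k/\log k)$ |

Our contributions are:

- a complete classification of the growth of the price of parallelism in both models;
- a method that turns any sequential policy into a batch policy with the same output distribution, even under noise;
- a polynomial lower bound in terms of the Littlestone dimension that holds for every class; and
- a two-sided extension to general persistent noise, whose upper bound also applies to submodular coverage with dependent binary outcomes.

## 2. Problem Statement and Applications

### 2.1. Motivating applications

**Pool-based Bayesian active learning.** An unknown hypothesis $h$ is drawn from a known prior on a class $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$. Querying a pool point $x$ reveals $h(x)$, and the learner must determine the labels of the whole pool. This is the *noise-free* model.

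**Crowdsourced labeling.** Each query goes to a new worker, who returns $-h(x)$ with a known probability $\eta\in(0,1/2)$ and $h(x)$ otherwise. Answers are independent, and a point may be submitted repeatedly. We call this *resampled noise*.

**Experiments that cannot be repeated.** Each specimen has one random outcome, whose law depends on an unknown model, and measuring it again reveals nothing new. We call this *persistent noise*.

### 2.2. General problem statement

A *problem* for $\mathcal H$ consists of a finite pool of points from $\mathcal X$ (repeated entries are allowed), a finitely supported prior on $\mathcal H$, a finite set of decisions, a loss, and a target risk. The loss lies in $[0,1]$ and depends on $h$ and the decision. A possibly randomized policy is *feasible* if its expected loss meets the target. Exact identification is the case of zero-one loss and target zero.

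**Batch selection.** A policy with batch size $k$ submits at most $k$ queries per batch and pays $k$ for each batch. Let $OPT_k$ be the infimum of the expected cost of feasible policies, so that $OPT_1$ is the sequential optimum. The *price of parallelism* of $\mathcal H$ is
$$\mathrm{Price}(k)=\sup\frac{OPT_k}{OPT_1+k},$$
where the supremum is over problems with $OPT_1<\infty$. The term $k$ pays for a last, partly filled batch. It plays the role of the rounding to multiples of $k$ in Chen & Krause (2013).

A batch policy *simulates* a sequential policy $\pi$ if, for every $h\in\mathcal H$, it outputs a transcript and a decision distributed exactly as in a run of $\pi$. It then has the same risk as $\pi$ for every prior and loss.

**Online learnability.** The *Littlestone dimension* $L$ of $\mathcal H$ is the largest depth of a complete binary tree of points such that each root-to-leaf sequence of labels agrees with some $h\in\mathcal H$. We use two known facts.

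- **(F1)** (Littlestone, 1988.) If $L<\infty$, there is an online learner that holds a predictor $g:\mathcal X\to\{-1,+1\}$ and changes it only when given a counterexample. It can be given at most $L$ counterexamples consistent with a single $h\in\mathcal H$.
- **(F2)** (Shelah and Hodges; see Alon et al., 2019.) We have $L=\infty$ if and only if, for every $n$, the class contains *$n$ thresholds*. These are points $x_1,\dots,x_n$ and hypotheses $h_1,\dots,h_n$ with $h_i(x_j)=+1$ exactly when $i\le j$.

**General noise.** A *response class* is a set $\mathcal F$ of functions $\theta:\mathcal X\to[0,\pi/2]$. Given $\theta$, each pool entry $x$ independently receives one permanent label, which is $+1$ with probability $\sin^2\theta(x)$. This describes every binary model with conditionally independent labels.

The *sequential fat-shattering dimension* $D(\varepsilon)$ is the largest depth of a complete binary tree of pairs $(x,s)$ with the following property. For each path, some $\theta\in\mathcal F$ has $\theta(x)\ge s+\varepsilon/2$ at every right turn and $\theta(x)\le s-\varepsilon/2$ at every left turn.

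Let $R(m,\delta)$ be the least $r$ such that $r$ batches of size $m$ can match the risk of any sequential policy with at most $m$ queries, up to an additive $\delta$, for every pool, prior and loss. Split into batches of size $k$, these cost at most $r(m+k)$. Thus $R$ bounds the overhead at every batch size.

## 3. Speculative Batch Selection: Algorithms and Guarantees

The basic policy lets an online learner guess the labels that $\pi$ is about to request, and checks all the guesses in one batch.

---

**Algorithm 1** The SPECULATE algorithm.

**Input:** a sequential policy $\pi$ with its coins fixed, an online learner, and a batch size $k$.

Repeat until $\pi$ stops on the committed transcript:

1. Run $\pi$ for up to $k$ further steps, answering with the current predictor $g$.
2. Query the requested points in one batch.
3. If every guess was right, commit all these steps.
4. Otherwise commit the steps up to and including the first wrong guess, with their true labels. Give that counterexample to the learner.

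---

Our first result shows that whenever any method achieves a bounded price, this one does.

**Theorem 1.** *Let $\mathcal H$ have Littlestone dimension $L$, and let labels be noise-free.*

*(a) If $L<\infty$, SPECULATE reproduces any run of $N$ queries in at most $N/k+L+1$ batches. Moreover,*
$$\Omega\!\left(\frac{L^{1/4}}{\log^2L}\right)\le\sup_k\mathrm{Price}(k)\le L+1.$$

*(b) If $L=\infty$, then for every $k$,*
$$\frac{k}{\log_2(k+1)}\le\mathrm{Price}(k)\le\frac{k}{\lfloor\log_2(k+1)\rfloor}.$$

In the worst case over problems, a batch of size $k$ is therefore worth either $\Theta(k)$ or $\Theta(\log k)$ sequential queries. No class lies in between.

Some polynomial gap in (a) is unavoidable. A class of $2^L$ thresholds has price $\Omega(L/\log L)$ at $k=L$, by Lemma 4 below. The class of all labelings of $L$ points has the same dimension, but price at most $\min\{k,\lceil L/k\rceil\}\le\sqrt L+1$.

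Under noise, even a perfect predictor disagrees with an $\eta$ fraction of the answers, so Algorithm 1 would advance only about $1/\eta$ steps per batch. Exact simulation nevertheless remains cheap. Let $\log^*k$ be the least $j\ge1$ such that applying $\log_2$ to $k$ a total of $j$ times gives at most $1$.

**Theorem 2.** *Fix resampled noise of rate $\eta\in(0,1/2)$. If $L<\infty$, every sequential policy can be simulated with batch size $k$ at expected cost at most*
$$C_\eta\big(\mathbb E[N]+(L+1)(k\log^*k+L)\big)$$
*under each $h\in\mathcal H$, where $N$ is the number of sequential queries. Furthermore, as $k\to\infty$, $\mathrm{Price}(k)$ is*

- *bounded, if $\mathcal H$ is finite;*
- *$\Theta(\log^*k)$, if $\mathcal H$ is infinite and $L<\infty$;*
- *$\Theta(k/\log k)$, if $L=\infty$.*

The simulation tests each guess with an asymmetric test. False alarms are very rare, while a wrong guess may be missed with constant probability. The missed errors are then *counted as part of the noise that $\pi$ expects*, and the simulator adds just enough artificial noise to bring the total to exactly $\eta$.

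Persistent labels cannot be retested. Here we allow a small increase in risk, and the real-valued analogue of the Littlestone dimension takes over.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for every response class and every $\delta\in(0,1)$.*

*(a) For all $m$,*
$$R(m,\delta)\le C\delta^{-3}\big(1+D(c\,\delta^{3/2}/\sqrt m)\big)\ln(2m/\delta).$$

*(b) Let $f$ be a monotone submodular function from sets of (entry, label) pairs to $\{0,\dots,Q\}$. Suppose a sequential policy reaches $f=Q$ within $m$ queries almost surely. Then*
$$C\delta^{-1}\big(1+\ln Q+D(c\sqrt{\delta/m})\ln(2m/\delta)\big)$$
*batches of size $m$ suffice to reach $f=Q$ with probability at least $1-\delta$.*

*(c) Let $\varepsilon\le1$, let $d$ be an integer with $2\le d\le D(\varepsilon)$, and put $\Lambda=\ln(d/\varepsilon)$. Then for some $m\le Cd\Lambda/\varepsilon^2$,*
$$R(m,1/10)\ge\lfloor c\,d^{1/4}/\Lambda^2\rfloor.$$

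*In particular, $R(m,\delta)$ is polylogarithmic in $m$ for every fixed $\delta$ if and only if $D(\varepsilon)$ is polylogarithmic in $1/\varepsilon$.*

Independent outcomes correspond to $|\mathcal F|=1$ and $D=0$. For binary outcomes and constant $\delta$, part (b) therefore extends the $O(\log Q)$ price of Chen & Krause (2013) to dependent priors, without assuming adaptive submodularity. All proofs are in the appendices.

## 4. Implementation Details

The speculative simulations use $\pi$ and the online learner as black boxes. Their analysis holds for any learner as in (F1), with its mistake bound in place of $L$. They are efficient whenever these two components are.

Without noise, a sequential $\rho$-approximation thus becomes a batch policy of cost at most $\rho\,OPT_1+k(L+1)$. For generalized binary search under a uniform prior, $\rho=O(\log|\mathcal H|)$ (Dasgupta, 2004).

For linear separators, the consequences depend on the setting.

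- **With a margin.** Suppose the points lie in the unit ball and every hypothesis is a unit vector with margin $\gamma$ on the pool. The Perceptron makes at most $1/\gamma^2$ mistakes, so batching adds at most $k(1+1/\gamma^2)$ noise-free labels in any dimension.
- **Without a margin.** Separators in the plane already contain thresholds, so their price has the largest possible growth rate.
- **With logistic noise.** For weights of norm at most $B$ and points in the unit ball of $\mathbb R^p$, a packing argument gives $D(\varepsilon)\le p\log_2(1+B/\varepsilon)$. For fixed $\delta$, $O(p\log^2(2+Bm))$ batches then suffice under every prior.

The policy behind Theorem 3 uses exact posterior medians and expectations. We do not analyze its running time.

## 5. Related Work

**Batch selection and limited adaptivity.** Agarwal et al. (2019) and Ghuge et al. (2021) give tradeoffs between rounds and cost for stochastic submodular cover. For a prior on $s$ scenarios, the latter obtain $O(\log s)$ rounds at an $O(\log sQ)$ cost factor. Esfandiari et al. (2021) obtain polylogarithmically many rounds under adaptive submodularity. Yang & Carbonell (2013), Gentile et al. (2022) and Ben-Eliezer et al. (2022) bound batch label complexity under conditions on the class or the distribution. We know of no earlier characterization of the classes with bounded price.

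**Speculation.** Filling a batch using predicted outcomes is an established device (Ginsbourger et al., 2010; Desautels et al., 2012). Charging expensive steps to a predictor's mistakes appears in private query release (Hardt & Rothblum, 2010) and quantum query algorithms (Lin & Lin, 2016). The upper bound in Theorem 1(a) is an elementary use of this idea. Finite Littlestone dimension also characterizes private learnability (Alon et al., 2019; Bun et al., 2020), which by Theorem 1 is therefore equivalent to a bounded noise-free price.

**Noisy queries.** The rate $\log^*n$ is known for computing a noisy OR with linearly many queries (Newman, 2009; Goyal & Saks, 2010) and for finding a biased coin (Agarwal et al., 2017). Our staged test and the counting argument in Appendix B.3 follow that work. Theorem 2 adds the exact simulation of arbitrary policies, and shows that this rate governs every infinite online learnable class.

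**Other tools.** Theorem 3 uses information gain as a potential, in the spirit of Russo & Van Roy (2016). Lemma 5 is a truncated form of Hellinger subadditivity (Jayram, 2009), and Lemma 7 adapts the bound of Yang & Barron (1999). Lemma 8 is the counting argument of Alon et al. (1997) on a finer grid. We also use the random-path argument of Bradac et al. (2019) and standard pointer chasing (Nisan & Wigderson, 1993).

## 6. Conclusions

Online learnability determines whether a hypothesis class can be learned in large batches at low overhead. For noise-free and resampled labels, we determined the growth rate of the price for every class.

The classification takes the worst case over priors, so particular priors may be much cheaper. Two quantitative questions also remain open. The best exponent in the lower bound of Theorem 1(a) lies between $1/4$ and $1/2$. For persistent label flips, Theorem 3 gives $O(L\log m)$ batches, and we do not know whether $O_L(\log^*m)$ suffice for identification.

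## A. Proof of Theorem 1

**Lemma 4.** *The following hold both without noise and with resampled noise.*

*(i) Every class has $\mathrm{Price}(k)\le k/\lfloor\log_2(k+1)\rfloor$.*

*(ii) If the pool and hypotheses form $n$ thresholds, every batch policy satisfies $I(h;\text{data})\le\mathbb E[\text{number of batches}]\cdot\ln(k+1)$.*

*Proof.* (i) Put $j=\lfloor\log_2(k+1)\rfloor$ and fix the coins of $\pi$. The next $j$ levels of its decision tree have at most $2^j-1\le k$ nodes. Requesting one label per node simulates $j$ steps in one batch. The cost is at most $k(N/j+1)\le(k/j)(N+k)$.

(ii) Given the past, a batch depends on $h$ only through the true labels of at most $k$ points. These take at most $k+1$ patterns. The chain rule gives the claim. $\square$

*Proof of Theorem 1.* (a) Every committed label is correct, so SPECULATE reproduces the run of $\pi$. Each batch does at least one of three things: it yields a counterexample, commits $k$ steps, or completes the run. These happen at most $L$ times, at most $N/k$ times, and at most once, respectively. Hence $OPT_k\le OPT_1+k(L+1)$. The lower bound is proved at the end of Appendix C.

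(b) The upper bound is Lemma 4(i). For the lower bound, use (F2) and consider exact identification under the uniform prior on $n$ thresholds. Binary search gives $OPT_1\le\lceil\log_2n\rceil$. Lemma 4(ii) gives $OPT_k\ge k\log_2n/\log_2(k+1)$. Let $n\to\infty$. $\square$

## B. Proof of Theorem 2

Constants in this appendix may depend on $\eta$.

### B.1. An asymmetric test

Fix an integer $w\ge1$. Put $t_1=4$ and $t_{j+1}=2^{t_j}$, and let $J\ge1$ be least with $t_{J+1}\ge w$. By Hoeffding's inequality, there is an odd $r_j=O(t_j)$ such that the majority of $r_j$ fresh labels is wrong with probability at most $\eta\,t_{j+1}^{-3}$.

A guess $g(x)$ is tested in stages $1,\dots,J$. It *survives* stage $j$ if the majority of $r_j$ fresh labels contradicts it. It *raises an alarm* if it survives every stage.

Let $\alpha$ be the probability that a correct guess raises an alarm, and $\beta$ the probability that a wrong guess does not. Both are known numbers that do not depend on $x$, and
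$$\alpha\le\eta/w^3,\qquad\beta\le\eta\sum_jt_{j+1}^{-3}\le\eta/1000.$$

Define
$$\Delta=\frac{1-2\eta}{1-\alpha-\beta},\qquad q_0=\eta-\alpha\Delta,\qquad q_1=1-\eta+\beta\Delta.$$
Since $\alpha,\beta\le\eta$, we have $0<\Delta\le1$ and $q_0,q_1\in[0,1]$. Also $q_1-q_0=\Delta$, which gives
$$(1-\alpha)q_0+\alpha q_1=\eta,\qquad\beta q_0+(1-\beta)q_1=1-\eta.\tag{B.1}$$

Suppose we flip $g(x)$ with probability $q_1$ after an alarm, and with probability $q_0$ otherwise. By (B.1), the result differs from $h(x)$ with probability exactly $\eta$, whether or not the guess was right.

### B.2. The simulation

Take $w=k\log^*k+L$. Set $w_1=w$, and $w_j=\lceil w/t_j^2\rceil$ for $j\ge2$. Repeat the following *phase* until $\pi$ stops on the committed transcript.

1. **Speculate.** Run $\pi$ for up to $w$ further steps. Answer a query $x$ by $g(x)$, flipped independently with probability $q_0$. These steps form the *window*.
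2. **Test.** For $j=1,\dots,J$, consider the steps in the window whose guesses survived all earlier stages. If there are at least $w_j$ of them, cut the window immediately after the $w_j$-th. Run stage $j$ in parallel on those that remain.
3. **Commit.** If no step in the window raises an alarm, commit the window. Otherwise, let $x$ be the point of the first step that does. Commit the earlier steps with their speculated labels. Commit this step with $g(x)$ freshly flipped with probability $q_1$, and discard all later steps.
4. **Update.** After an alarm, give $(x,-g(x))$ to the online learner. Restart the learner after every $L+1$ such updates.

**Exactness.** Fix $h$ and the coins of $\pi$. For each position in each phase, draw in advance its two flipping coins and the noise bits for all $J$ stages, independently of everything else.

A step is committed if and only if three conditions hold:

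- $\pi$ has not stopped before it;
- no earlier step of the phase raises an alarm;
- for each $j$, fewer than $w_j$ earlier steps of the phase survive stages $1,\dots,j-1$.

These conditions, the queried point and its guess depend only on the randomness of earlier steps. The state passed to the next phase depends only on committed steps. So, conditionally on all previously committed steps, the next committed step has fresh coins and fresh noise bits. By (B.1), its label is wrong with probability exactly $\eta$. The transcript therefore has the law of a run of $\pi$.

**Cost of a phase.** If $J\ge2$ then $t_J<w$. A phase thus makes at most
$$\sum_jw_jr_j=O\Big(w+\sum_{j=2}^J(w/t_j+t_j)\Big)=O(w)$$
queries, in $O(w/k+J)$ batches. Since $w/k\ge\log^*k$, we have $J=O(\log^*w)=O(\log^*k+w/k)=O(w/k)$. Each phase therefore costs $O(w)$.

**Number of phases.** Call a phase *productive* if it ends in an alarm or commits every speculated step. Condition on the past and on the speculated steps.

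For $j\ge2$, the expected number of correct guesses that survive stages $1,\dots,j-1$ is at most $w/t_j^3$. By Markov's inequality, this number reaches $w_j$ with probability at most $1/t_j$. Hence, with probability at least $1-\sum_{j\ge2}1/t_j-\beta\ge0.9$, it does so for no $j$, and the first wrong guess (if any) raises an alarm. On this event the window retains the first wrong guess, or retains every step if there is none. The phase is then productive.

Let $A$ be the number of committed alarms, and $F$ the number of these that are false. There are at most $N/w+1+A$ productive phases. By (F1), every complete block of $L+1$ updates contains a false alarm, so $A\le(L+1)(F+1)$. Also $\mathbb E F\le\alpha\,\mathbb E N$ and $(L+1)\alpha\le1/w$.

The expected number of phases is thus at most $(2\,\mathbb E N/w+L+2)/0.9$. Multiplying by the cost $O(w)$ of a phase proves the bound in Theorem 2.

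### B.3. The three rates

**Finite classes.** Group the pool points by their vector of labels under $\mathcal H$. There are at most $2^{|\mathcal H|}$ groups, and points in a group are statistically interchangeable. Requesting $k$ labels from each group suffices to simulate $k$ steps. Hence $\mathrm{Price}(k)\le2^{|\mathcal H|}$.

**Infinite Littlestone dimension.** The upper bound is Lemma 4(i). For the lower bound, consider identifying one of $n$ equally likely thresholds with error at most $1/4$. Noisy binary search does so with $O(\log n)$ queries (Feige et al., 1994). Fano's inequality and Lemma 4(ii) give $OPT_k=\Omega(k\log n/\log(k+1))$. Let $n\to\infty$.

**Infinite classes with $L<\infty$.** The upper bound follows from B.2. For the lower bound, we first find a search problem inside $\mathcal H$.

Put $\mathcal H_0=\mathcal H$. Given an infinite $\mathcal H_{i-1}$, choose a point $x_i$ on which it is not constant, and a label $y_i$ taken there by infinitely many of its members. Let $\mathcal H_i$ consist of those members, and choose $h_i\in\mathcal H_{i-1}\setminus\mathcal H_i$. Then $h_i(x_i)\ne y_i$, and $h_i(x_j)=y_j$ for $j<i$.

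By Ramsey's theorem, pass to an infinite subsequence on which $y_i$ is a constant $y$, and $h_i(x_j)$ takes the same value for all $i<j$. If that value were $-y$, then $\mathcal H$ or its negation would contain arbitrarily many thresholds, contradicting (F2). Hence $h_i(x_j)\ne y$ exactly when $i=j$.

Take the pool $x_1,\dots,x_k$ and the uniform prior on $h_1,\dots,h_k$. Require identification with error at most $1/4$.

A sequential policy can test the guess $y$ at each point, using B.1 with $w=k$, and output the first alarm. Its error is at most $k\alpha+\beta\le1/4$ for $k\ge2$. A correct guess costs $O(1+\sum_{j\ge2}t_j^{-2})=O(1)$ queries in expectation, and the wrong one costs $O(k)$. So $OPT_1=O(k)$.

Now take a feasible batch policy that uses $\bar r$ batches in expectation. Truncated after $r=\lceil4\bar r\rceil$ batches, it still succeeds with probability at least $1/2$. Let $P_i$ be its law under $h_i$, and $P_0$ its law when all true labels are $y$. Define
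$$\rho=\frac{1-\eta}{\eta},\qquad T_0=0,\qquad T_j=T_{j-1}+2^{j+2}\rho^{T_{j-1}}.$$
Call $i$ *light through $j$* if each batch $s\le j$ queries $x_i$ at most $T_s-T_{s-1}$ times. On this event, the likelihood ratio of $P_i$ to $P_0$ over the first $j$ batches is at most $\rho^{T_j}$.

Batch $j$ is chosen from the first $j-1$ batches. It exceeds its limit for at most a $1/(T_j-T_{j-1})$ fraction of the indices. Therefore
$$\frac1k\sum_iP_i(i\text{ is light through }j-1\text{ but not through }j)\le\frac{\rho^{T_{j-1}}}{T_j-T_{j-1}}=2^{-j-2}.$$
Similarly,
$$\frac1k\sum_iP_i(i\text{ is light through }r\text{ and is output})\le\frac{\rho^{T_r}}k.$$
Summing gives $1/2\le1/4+\rho^{T_r}/k$. Since $T_j\le\exp(O(T_{j-1}+1))$, this forces $r=\Omega(\log^*k)$. Hence $OPT_k=\Omega(k\log^*k)$. $\square$

## C. Proof of Theorem 3

We assume throughout that no pool entry is queried twice. Two labels with parameters $\theta,\theta'$ have Hellinger affinity
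$$\sum_y\sqrt{P_\theta(y)P_{\theta'}(y)}=\cos(\theta-\theta')\le e^{-(\theta-\theta')^2/2}.$$

### C.1. Three lemmas

**Lemma 5.** *Let $P$ and $G$ be laws of a finite sequence of labels. Suppose the $t$-th label has parameter $\theta_t$ under $P$ and $\theta'_t$ under $G$, both determined by the past. Put $S=\sum_t(\theta_t-\theta'_t)^2$ and $s=\mathbb E_G\min\{1,S\}$. Then $\mathrm{TV}(P,G)\le4\sqrt s$.*

*Proof.* Let $P'$ follow $P$, but switch to the parameters $\theta'_t$ from the first step at which the partial sum of $S$ would exceed $1$. Let $\Delta_t$ be the parameter difference between $P'$ and $G$. Then $S'=\sum_t\Delta_t^2\le\min\{1,S\}$.

Put $U=\sqrt{P'/G}$ on the support of $G$, and
$$H^2=\sum\big(\sqrt{P'}-\sqrt G\big)^2=2(1-\mathbb E_GU).$$
The variable $U/\prod_t\cos\Delta_t$ is the final value of a mean-one martingale under $G$. Also $\prod_t\cos\Delta_t\ge1-S'/2$. By Cauchy–Schwarz,
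$$\frac{H^2}2=\mathbb E_G\Big[U\Big(\frac1{\prod_t\cos\Delta_t}-1\Big)\Big]\le\mathbb E_G[US']\le s+H\sqrt s.$$
Thus $\mathrm{TV}(P',G)\le H\le3\sqrt s$. Finally, $P$ and $P'$ agree on $\{S\le1\}$, and $G(S>1)\le s$. So $\mathrm{TV}(P,G)\le s+3\sqrt s\le4\sqrt s$. $\square$

**Lemma 6.** *Let $\theta$ be a random parameter vector on a fixed finite set of entries, with coordinatewise median $\bar\theta$ and labels $Y$. Then*
$$I(\theta;Y)\ge\tfrac1{30}\,\mathbb E\min\{1,\|\theta-\bar\theta\|_2^2\}.$$

*Proof.* Write $\phi(u)=\min\{1,\|u\|_2^2\}$. Let $\theta'$ be an independent copy of $\theta$, and put $b=\mathbb E\phi(\theta-\theta')$. With $\bar P=\mathbb E P_\theta$,
$$I(\theta;Y)\ge\mathbb E\big\|\sqrt{P_\theta}-\sqrt{\bar P}\big\|_2^2\ge\tfrac12\mathbb E\big\|\sqrt{P_\theta}-\sqrt{P_{\theta'}}\big\|_2^2\ge\mathbb E\big[1-e^{-\|\theta-\theta'\|_2^2/2}\big]\ge\frac b3.$$
It remains to show that $\mathbb E\phi(\theta-\bar\theta)\le10b$. This is immediate if $b>1/4$.

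Otherwise choose a vector $z$ with $\mathbb E\phi(\theta-z)\le b$. The event $E=\{\|\theta-z\|_2\le1\}$ has probability at least $3/4$. In each coordinate, $|\theta_i-z_i|\ge|\bar\theta_i-z_i|$ holds with probability at least $1/2$, and so holds together with $E$ with probability at least $1/4$. Summing over coordinates gives $\|\bar\theta-z\|_2^2\le4b$. Now apply $\phi(u+v)\le2\phi(u)+2\phi(v)$. $\square$

An *$\varepsilon$-cover* of a decision tree is a family of assignments of real numbers to its nodes with the following property. For every $\theta\in\mathcal F$ and every path, some assignment is within $\varepsilon$ of $\theta$ at each query on that path. Rakhlin et al. (2015) show that, for $\varepsilon\le1$, every tree of depth $n$ has an $\varepsilon$-cover of size at most
$$(2en/\varepsilon)^{D(\varepsilon)}.\tag{C.1}$$
Their statement is for values in $[-1,1]$, and applies here after a shift.

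**Lemma 7.** *Suppose a deterministic policy makes at most $n$ queries, and its tree has an $\varepsilon$-cover of size $M$ with $\varepsilon\le\pi/4$. Then $I(\theta;\text{labels})\le2\ln M+16n\varepsilon^2$ under every prior.*

*Proof.* Clip all assigned values to $[\varepsilon,\pi/2-\varepsilon]$, which preserves the cover. If $u$ is such a value and $|\theta-u|\le\varepsilon$, then $\sin2u\ge\varepsilon$, and
$$\chi^2(P_\theta\|P_u)=\frac{4\sin^2(\theta-u)\sin^2(\theta+u)}{\sin^22u}\le16\varepsilon^2.$$

Each assignment $u$ defines a law $G_u$ on transcripts. Let $\bar G$ be their average. Fix $\theta$, and let $Z_u$ be the sum of the one-step log-likelihood ratios of $P_\theta$ to $G_u$, over those steps where $u$ is within $\varepsilon$ of $\theta$. Whether a step counts is determined by the past, so $\mathbb E_\theta e^{Z_u}\le e^{16n\varepsilon^2}$.

On each path, some $u$ counts every step. Hence
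$$\ln(P_\theta/\bar G)\le\ln M+\ln\sum_ue^{Z_u}.$$
Jensen's inequality gives $\mathrm{KL}(P_\theta\|\bar G)\le2\ln M+16n\varepsilon^2$. The mutual information is at most the average of this divergence over $\theta$. $\square$

### C.2. Upper bounds

Let $\pi$ make at most $m$ queries. We may take it to be deterministic. Given data $\psi$, let $\bar\theta(x)$ be a posterior median of $\theta(x)$.

A *trial run* executes $\pi$ from the start. It uses the known labels on entries in $\psi$, and independent labels with parameters $\bar\theta$ elsewhere. Let $A$ be the set of unobserved entries it visits, and define
$$\kappa(\psi)=\mathbb E\min\Big\{1,\sum_{x\in A}(\theta(x)-\bar\theta(x))^2\Big\},$$
where $\theta$ is drawn from the posterior independently of the trial run.

Each batch of our policy queries the set $A$ of a fresh trial run. Lemmas 5 and 6, with Jensen's inequality, give two facts.

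- **(i)** Averaged over the posterior, the total variation distance between a trial run and the actual run of $\pi$ given $(\theta,\psi)$ is at most $4\sqrt{\kappa(\psi)}$.
- **(ii)** The batch has conditional mutual information at least $\kappa(\psi)/30$ with $\theta$.

We allow at most $T$ batches. If $T\ge m$ we simply run $\pi$, so assume $T<m$. Conditioning on our coins and applying (C.1) and Lemma 7, the total information is at most
$$\Gamma=2D(\varepsilon)\ln(2em^2/\varepsilon)+16Tm\varepsilon^2.\tag{C.2}$$

*Proof of (a).* As soon as $\kappa(\psi)\le(\delta/8)^2$, stop and output the decision of a fresh trial run. By (i), its conditional risk exceeds that of $\pi$ by at most $\delta/2$.

By (ii), every batch executed before then yields information at least $\delta^2/1920$. The probability of using all $T$ batches is therefore at most $1920\,\Gamma/(\delta^2T)$. Take $\varepsilon=c\,\delta^{3/2}/\sqrt m$ and $T$ as in the theorem. By (C.2), this probability is at most $\delta/2$. Since losses lie in $[0,1]$, the total excess risk is at most $\delta$. $\square$

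*Proof of (b).* Continue until $f(\psi)=Q$. Put $q=Q-f(\psi)$ and $f_\psi(S)=f(\psi\cup S)-f(\psi)$. Suppose that $q>0$ and $\kappa(\psi)\le1/1600$. By (i), the trial observations $Y'$ on $A$ satisfy $\mathbb E f_\psi(Y')\ge0.9q$.

Let $Y''$ be a second, independent draw from $\bar\theta$ on $A$. Reveal $Y'$ and $Y''$ together, one entry at a time. Given the past, the two new observations have the same expected marginal gain. Using submodularity twice, the expected increase of $f_\psi(Y'\cup Y'')$ is at most twice that of $f_\psi(Y'')$. Hence $\mathbb E f_\psi(Y'')\ge0.45q$.

By Lemma 5, the real labels on $A$ are within average total variation distance $0.1$ of $Y''$. So the batch gains at least $0.35q$ in expectation. It therefore lowers the harmonic sum $1+\frac12+\dots+\frac1q$ by at least $0.35$ in expectation. The expected number of such batches is at most $3(1+\ln Q)$.

By (ii), the expected number of other batches is $O(\Gamma)$. The failure probability after $T$ batches is thus $O((1+\ln Q+\Gamma)/T)$. With $\varepsilon=c\sqrt{\delta/m}$ and the stated $T$, this is at most $\delta$. $\square$

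### C.3. Lower bound

We may assume that $d$ exceeds a large constant, since otherwise the bound is zero for small $c$. Put
$$\gamma_0=\varepsilon d^{-1/8},\qquad\zeta=(\varepsilon/d)^2,\qquad v=\lceil d^{3/4}\rceil.$$
The *rounding* of a function rounds its values down to multiples of $\zeta$. There are at most $K=2/\zeta$ such levels.

A *cube* is a set of triples $(z_i,a_i^0,a_i^1)$, with distinct points $z_i$ and levels $a_i^1\ge a_i^0+\gamma_0$. A family of rounded functions *realizes* the cube if, for every bit string $\sigma$, some member takes the value $a_i^{\sigma_i}$ at each $z_i$.

**Lemma 8.** *Suppose the roundings of $\mathcal F$ realize no cube of size $v$. Then on any $m$ points, $\mathcal F$ has a sup-norm cover of radius $2\gamma_0$ whose size has logarithm $O(v\ln^2(mK))$.*

*Proof.* There are at most $W=mK^2$ triples on these points. Call a family $\mathcal G$ of rounded functions *separated* if any two members differ by at least $\gamma_0$ at one of the points. We claim that a separated family with $|\mathcal G|\ge(3W)^j$ realizes at least $2^j$ cubes.

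For $j=0$, it realizes the empty cube. For $j\ge1$, form at least $|\mathcal G|/3$ disjoint pairs. At least $(3W)^{j-1}$ of them are separated by the same triple $(z,a^0,a^1)$. By induction, the two subfamilies with values $a^0$ and $a^1$ at $z$ each realize at least $2^{j-1}$ cubes, none involving $z$. The family $\mathcal G$ realizes all of these. For each cube realized by both subfamilies, it also realizes the extension by $(z,a^0,a^1)$. This proves the claim.

There are at most $W^v$ cubes of size less than $v$. So every separated family has $\ln|\mathcal G|=O(v\ln^2W)$. A maximal separated family is a cover of radius $\gamma_0+\zeta\le2\gamma_0$. $\square$

*Proof of (c).* We use the following consequence of the affinity bound. If a parameter lies in one of two known intervals at distance $\gamma$, thresholding the sum of $n$ labels identifies the interval with error at most $e^{-n\gamma^2/2}$.

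In each of two cases, we construct an identification problem that a sequential policy solves with $m$ queries and error at most $1/10$. We then bound the number of batches of size $m$ needed for error $1/5$.

*Case 1: no cube of size $v$ is realized.* Take a tree of depth $d$ witnessing $D(\varepsilon)\ge d$. Choose one function for each path, and use the uniform prior on these $2^d$ functions. The pool has $n=\lceil2\ln(10d)/\varepsilon^2\rceil$ entries for each node. Following the tree identifies $\theta$ with $m=dn=O(d\Lambda/\varepsilon^2)$ queries and error at most $1/10$.

By Lemmas 7 and 8, each batch has conditional information
$$O(v\Lambda^2+m\gamma_0^2)=O(d^{3/4}\Lambda^2).$$
By Fano's inequality, error $1/5$ requires information $\Omega(d)$. So $\Omega(d^{1/4}/\Lambda^2)$ batches are needed.

*Case 2: a cube of size $v$ is realized.* Its gaps $a_i^1-a_i^0$ fall into $O(\Lambda)$ dyadic ranges. Keep $\Omega(v/\Lambda)$ points whose gaps lie in $[\gamma,2\gamma]$, for some $\gamma\ge\gamma_0$.

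Put $\ell=\lfloor c\,d^{1/4}/\Lambda^2\rfloor$, and assume $\ell\ge1$. Let $B=2^b$ be the least power of two that is at least $C_0\ell^2\Lambda^2$, where $C_0$ is a large constant. For large $d$ we have $b=O(\Lambda)$, and there are enough points to form $\ell$ layers of $B$ cells with $b$ points per cell.

Fix $u_1=1$, and draw $u_2,\dots,u_{\ell+1}$ independently and uniformly from $\{1,\dots,B\}$. Let cell $u_j$ of layer $j$ encode $u_{j+1}$ in binary, and set all other bits to zero. The hidden function is a member of $\mathcal F$ whose rounding realizes this bit string.

The pool has $n=\lceil8\ln(10\ell b)/\gamma^2\rceil$ entries for each point. Since $\zeta\le\gamma/2$, following the pointers identifies the function with $m=\ell bn$ queries and error at most $1/10$. Here $\gamma^2m=O(\ell\Lambda^2)$, so $m=O(d^{1/2}/\varepsilon^2)$.

Consider a policy with $r\le\ell-1$ batches. Define a reference experiment in which batch $t$ is answered with parameter $a_i^{\sigma_i}$ in layers $1,\dots,t$, and with parameter $a_i^0$ in all later layers.

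In this experiment, the choice of batch $t$ is independent of $u_{t+1},\dots,u_{\ell+1}$. Each of its queries therefore lands in the active cell of a later layer with probability at most $1/B$. The final decision is independent of $u_{\ell+1}$, so it is correct with probability at most $1/B$.

The real and reference parameters differ by at most $3\gamma$ on queries to those active cells, and by at most $\zeta$ on all other queries. In the notation of Lemma 5,
$$\mathbb E_GS\le rm\zeta^2+9\gamma^2rm/B\le1/100$$
for large $C_0$ and $d$. Apply that lemma for each value of the pointers and the policy's coins, and then average. The real success probability is at most $1/B+0.4<4/5$. Hence at least $\ell$ batches are needed. $\square$

For the last assertion of Theorem 3, one direction is part (a). Conversely, if $R(m,1/10)$ is polylogarithmic, part (c) gives $d\le\operatorname{polylog}(d/\varepsilon)$ for every $d\le D(\varepsilon)$. This forces $D(\varepsilon)\le\operatorname{polylog}(1/\varepsilon)$.

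*Proof of the lower bound in Theorem 1(a).* View $\mathcal H$ as a response class with values $0$ and $\pi/2$, so that $D(1)=L$. Apply the construction above with $\varepsilon=1$ and $d=L$. A single label now reveals the parameter, so in both cases the sequential policy identifies $h$ without error, and $OPT_1\le m$.

An exact batch policy that uses $\bar r$ batches in expectation has error at most $1/5$ when truncated after $\lceil5\bar r\rceil$ batches. Hence $\bar r=\Omega(L^{1/4}/\log^2L)$ for every such policy with batch size $m$. It follows that
$$\mathrm{Price}(m)\ge\frac{OPT_m}{2m}=\Omega\!\left(\frac{L^{1/4}}{\log^2L}\right).\qquad\square$$
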